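\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\send}{\mathsf{Send}}
\newcommand{\recv}{\mathsf{Recv}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Round-optimal Message-passing Exclusive Scan with One Operator
  Application per Round, and the Cost of Using Fewer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In an exclusive scan, each of $p$ ranked processors obtains the sum,
  under an associative operator $\oplus$, of the input vectors of all
  lower ranked processors. We study the problem on fully connected,
  one-ported systems, for algorithms that follow a data-independent
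  schedule, treat vectors as indivisible and send one vector per
  message. The best previous algorithms with $q=\ceil{\log_2 p}$
  communication rounds apply $\oplus$ up to $2q-O(1)$ times per
  processor, depending on $p$.

  We give an algorithm that for every $p\geq 2$ takes $q$ rounds and at
  most $q-1$ applications per processor, never more than one in a
  round. It needs neither commutativity nor inverses. Its number of
  rounds is optimal for all $p$, and its number of applications is
  optimal among $q$-round algorithms when $p$ is a power of two. This
  settles a question of Tr\"aff.

  With a second algorithm and new lower bounds, we then determine what
  it costs to apply $\oplus$ less often. If each processor may do so $L$
  times, $3\leq L\leq q$, the optimal number of rounds is
  $\log_2 p+\log_2(q/L)+\Theta(q/L^2)\pm O(1)$. It also lies between
  $\log p/\log(2\cos\frac{\pi}{L+4})-3$ and
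  $\log p/\log(2\cos\frac{\pi}{L+3})+O(\log q)$.
\end{abstract}

\section{Introduction}

Scans are among the basic operations from which parallel algorithms are
built~\cite{Blelloch89}. Let processor $r$, $0\leq r<p$, hold a vector
$V_r$, and let $\oplus$ be an associative operator acting element-wise.
The result $W_r$ required at processor $r$ is as follows.
\begin{itemize}
\item Inclusive scan: $W_r=V_0\oplus\cdots\oplus V_r$, for all $r$.
\item Exclusive scan: $W_r=V_0\oplus\cdots\oplus V_{r-1}$, for all $r>0$.
\end{itemize}
MPI provides the two operations as \textsf{MPI\_Scan} and
\textsf{MPI\_Exscan}~\cite{MPI}. Throughout, $p\geq 2$ and
$q=\ceil{\log_2 p}$.

We use the fully connected, one-ported model. In a \emph{round}, every
processor may send one vector to any processor and receive one vector
from any processor. Before, between and after the rounds, it may apply
$\oplus$ to vectors that it holds. Vectors are not split, and the
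schedule does not depend on the input values. This is the usual setting
for short vectors. The \emph{load} of an algorithm is the largest number
of applications of $\oplus$ by a single processor. Its \emph{depth} is
the length of a longest sequence of applications each depending on the
previous one.

The doubling algorithm of~\cite{HillisSteele86,KoggeStone73,KRS85}
performs the inclusive scan in $q$ rounds with load $q$. To make it
exclusive, one traditionally either spends a round on shifting the data
by one rank, or maintains two partial sums and nearly doubles the load.
Tr\"aff~\cite{Traff26}, extending~\cite{Traff25}, interpolates between
these options. For a parameter $q'$, $1\leq q'\leq q$, his first
algorithm takes $R=\ceil{\log_2(\frac{2^{q'}}{2^{q'}-1}(p-1))}$ rounds
with load at most $R+q'-2$, and $R=q$ requires
$q'\geq q-\log_2(2^q-p+1)$. His second algorithm takes $q$ rounds with
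load at most $q+\mathrm{popcnt}(p-1)-2-\mathrm{even}(p)$, where
$\mathrm{popcnt}$ counts one-bits and $\mathrm{even}(p)$ is $1$ for even
$p$ and $0$ otherwise. For $p=2^q$ and $q$ rounds, the two bounds are
$2q-2$ and $2q-3$. We know of no better algorithms in this model. In the
related setting of cyclic rotations on $2^q$ bit-reversed slots, Bkakria
et al.~\cite{Bkakria26} obtain the exclusive scan with $q$ rotations and
depth $q$, again with two partial sums and up to $2q-1$ applications.
Both~\cite{Traff25} and~\cite{Traff26} ask whether rounds and load can
simultaneously be at most $\ceil{\log_2(p-1)}$.

Our first algorithm (Section~\ref{sec:twoway}) takes $q$ rounds with
load at most $q-1$ and depth $\ceil{\log_2(p-1)}$ for every $p$. Rounds
and depth are always optimal. The load is optimal among $q$-round
algorithms when $p=2^q$. It follows that the answer to Tr\"aff's
question is yes exactly when $p-1$ is not a power of two.

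The load bounds of~\cite{Traff26} never fall below $\ceil{\log_2(p-1)}$.
Our second algorithm (Section~\ref{sec:relay}) and the lower bounds of
Section~\ref{sec:lower} carry the trade-off down to constant load. Let
$R(p,L)$ be the least number of rounds of an exclusive scan with load at
most $L$. We show that for $3\leq L\leq q$,
\begin{align*}
  R(p,L) &= \log_2 p+\log_2(q/L)+\Theta(q/L^2)\pm O(1).
\end{align*}
With $t$ rounds beyond the minimum $q$, the optimal load is
$\Theta(q/2^t)$ as long as $t\leq\frac12\log_2 q$. Later rounds buy much
less: for $t=\omega(\log q)$ and $t=o(q)$, the optimal load is
$(1+o(1))\,\pi\sqrt{q/(2t\ln 2)}$. All hidden constants in the paper are
absolute.

\section{A Round-optimal Exclusive Scan Algorithm}
\label{sec:twoway}

We start from the partial sums of the exclusive scan invariant
in~\cite{Traff25,Traff26},
\begin{align*}
  S_k(j) &= \oplus_{i=\max(0,j-2^k)}^{j-1}V_i, \qquad 1\leq j<p.
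\end{align*}
Thus $S_0(j)=V_{j-1}$ and $S_q(j)=W_j$, and
\begin{align}
  \label{eq:double}
  S_{k+1}(j) &=
  \begin{cases}
    S_k(j-2^k)\oplus S_k(j) & \text{if $j>2^k$,}\\
    S_k(j) & \text{if $1\leq j\leq 2^k$.}
  \end{cases}
\end{align}
The difficulty is one of placement. The sum with index $j$ starts at
processor $j-1$ and has to end at processor $j$.

Think of the processors as a ring, with the indices laid out in cyclic
order. The application in~\eqref{eq:double} can be done by the holder of
either operand. If we always choose the holder of the right operand, all
indices stay in place. If we always choose the holder of the left
operand, all indices move $2^k$ positions down the ring, at no extra cost
in rounds or applications. Moving up by one position is the same as
moving down by $p-1$, and $p-1<2^q$. We can therefore assemble the
required shift from the binary expansion
\begin{align*}
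  p-1 &= \sum_{k=0}^{q-1}b_k2^k
\end{align*}
by sending downwards in round $k$ if $b_k=1$ and upwards if $b_k=0$. The
bits of $p-1$ also steer the second algorithm of~\cite{Traff26}, which
builds on~\cite{BarNoy93}. There they decide which of two partial sums
is sent, and all messages go upwards.

Let $o_k=\sum_{h<k}b_h2^h$, and let the \emph{index} of processor $r$
before round $k$ be
\begin{align*}
  j_k(r) &= (r+1+o_k)\bmod p.
\end{align*}
The invariant is that before round $k$, processor $r$ holds
\begin{align}
  \label{eq:inv}
  W &= S_k(j_k(r)) \qquad\text{unless $j_k(r)=0$.}
\end{align}
We call the resulting Algorithm~\ref{alg:twoway} the \emph{two-way
doubling} algorithm. As in~\cite{Traff26}, $\parallel$ joins a send and
a receive that take place in the same round. An operation preceded by a
condition in brackets is skipped if the condition is false.
Table~\ref{tab:example} shows a run.

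\begin{algorithm}[t]
  \caption{Two-way doubling for processor $r$, with input $V$ and, if
    $r>0$, result $W$. Bit $k$ of $p-1$ is $b_k$.}
  \label{alg:twoway}
  \begin{algorithmic}
    \Procedure{TwoWayExScan}{$V,W,\oplus$}
    \State $W\gets V$; $j\gets(r+1)\bmod p$
    \For{$k=0,\ldots,q-1$}
      \State $s\gets 2^k$
      \If{$b_k=0$} \Comment{Indices stay}
        \State $[1\leq j<p-s]\ \send(W,(r+s)\bmod p)\parallel
                [j>s]\ \recv(T,(r-s)\bmod p)$
        \If{$j>s$} $W\gets T\oplus W$
        \EndIf
      \Else \Comment{Indices move down by $s$}
        \State $j'\gets(j+s)\bmod p$
        \State $[j\geq 1]\ \send(W,(r-s)\bmod p)\parallel
                [j'\geq 1]\ \recv(T,(r+s)\bmod p)$
        \If{$j'>s$} $W\gets W\oplus T$
        \ElsIf{$j'\geq 1$} $W\gets T$
        \EndIf
        \State $j\gets j'$
      \EndIf
    \EndFor
    \EndProcedure
  \end{algorithmic}
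\end{algorithm}

\begin{table}[t]
  \caption{Algorithm~\ref{alg:twoway} for $p=6$. An entry $a{:}b$ stands
    for $V_a\oplus\cdots\oplus V_b$, and a dash marks index $0$.}
  \label{tab:example}
  \begin{center}
  \begin{tabular}{lcccccc}
    \toprule
    Processor & 0 & 1 & 2 & 3 & 4 & 5\\
    \midrule
    Initially & 0:0 & 1:1 & 2:2 & 3:3 & 4:4 & --\\
    After round 0 ($b_0=1$) & 0:1 & 1:2 & 2:3 & 3:4 & -- & 0:0\\
    After round 1 ($b_1=0$) & 0:1 & 0:2 & 0:3 & 1:4 & -- & 0:0\\
    After round 2 ($b_2=1$) & -- & 0:0 & 0:1 & 0:2 & 0:3 & 0:4\\
    \bottomrule
  \end{tabular}
  \end{center}
\end{table}

\begin{proposition}
  \label{prop:twoway}
  For every $p\geq 2$ and every associative $\oplus$,
  Algorithm~\ref{alg:twoway} computes the exclusive scan in
  $q=\ceil{\log_2 p}$ rounds. Each processor applies $\oplus$ at most
  once per round and at most $q-1$ times in total. The depth is at most
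  $\ceil{\log_2(p-1)}$.
\end{proposition}

\begin{proof}
  Invariant~\eqref{eq:inv} holds for $k=0$, since $S_0(r+1)=V_r$ for
  $r<p-1$ and $j_0(p-1)=0$. Assume that it holds before round $k$. Put
  $s=2^k\leq p-1$ and $j=j_k(r)$, and read ranks modulo $p$.

  Let $b_k=0$, so that $j_{k+1}(r)=j$. Processor $r-s$ has index
  $(j-s)\bmod p$, which lies in $[1,p-s)$ exactly when $j>s$. Hence it
  sends exactly when $r$ receives. In that case $T=S_k(j-s)$ and
  $T\oplus W=S_{k+1}(j)$. If $1\leq j\leq s$, then $W$ already equals
  $S_{k+1}(j)$.

  Let $b_k=1$, so that $j_{k+1}(r)=j'$. This is the current index of
  processor $r+s$, which therefore sends exactly when $r$ receives,
  namely when $j'\geq 1$. In that case $T=S_k(j')$. If $j'>s$, then
  $j=j'-s\geq 1$ and $W\oplus T=S_k(j'-s)\oplus S_k(j')=S_{k+1}(j')$. If
  $1\leq j'\leq s$, then $T=S_{k+1}(j')$.

  The invariant thus holds after the last round. Since $o_q=p-1$, we
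  have $j_q(r)=r$, and every processor $r>0$ holds $S_q(r)=W_r$.

  Processor $r$ applies $\oplus$ once in round $k$ if $j_{k+1}(r)>2^k$,
  and otherwise not at all. Applications therefore occur only in the
  $\ceil{\log_2(p-1)}$ rounds with $2^k<p-1$, which bounds the depth.

  It remains to find, for each processor, a round without an
  application. For $r=p-1$ this is round $0$, since $j_1(r)=b_0\leq 1$.
  For $r<p-1$ we have $r+1+o_0<p\leq r+1+o_q$, so some $k$ satisfies
  $r+1+o_k<p\leq r+1+o_{k+1}$. For this $k$,
  $j_{k+1}(r)=r+1+o_{k+1}-p<2^k$.
\end{proof}

All our lower bounds use only that $W_r$ must be computed from each of
$V_0,\ldots,V_{r-1}$. They therefore also apply to algorithms designed
for a particular operator such as integer addition or maximum.

Call the input of a processor and the messages it receives its
\emph{sources}. The \emph{local graph} of the processor has a vertex for
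each source and each application, and joins each application to its two
operands. A connected component with $c$ applications has at most $2c$
edges, and thus at most $2c+1$ vertices. Consequently,
\begin{equation}
  \label{eq:component}
  \text{with load at most $L$, each component contains at most $L+1$ sources.}
\end{equation}

\begin{proposition}
  \label{prop:exact}
  Every exclusive scan algorithm has at least $q$ rounds and depth at
  least $\ceil{\log_2(p-1)}$. If $p=2^q$ and the algorithm has $q$
  rounds, its load is at least $q-1$.
\end{proposition}

\begin{proof}
  By induction, after $k$ rounds the vectors held by a processor depend
  on at most $2^k$ inputs altogether, \emph{its own included}. Processor
  $p-1$ needs $p-1$ inputs besides its own, so it needs $q$ rounds. A
  vector computed in depth $d$ depends on at most $2^d$ inputs, which
  gives the second claim.

  Now let $p=2^q$. The message that processor $p-1$ receives in round
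  $k$, $0\leq k<q$, depends on at most $2^k$ inputs, and its result
  needs $2^q-1$ foreign inputs. The result must therefore be computed
  from $q$ messages. These lie in one component, and
  \eqref{eq:component} applies.
\end{proof}

\begin{corollary}
  An exclusive scan algorithm with $\ceil{\log_2(p-1)}$ rounds and load
  at most $\ceil{\log_2(p-1)}$ exists if and only if $p-1$ is not a
  power of two.
\end{corollary}

\begin{proof}
  If $p-1$ is a power of two, then $\ceil{\log_2(p-1)}=q-1$ rounds are
  too few by Proposition~\ref{prop:exact}. Otherwise
  $\ceil{\log_2(p-1)}=q$, and Proposition~\ref{prop:twoway} applies.
\end{proof}

Table~\ref{tab:compare} compares Algorithm~\ref{alg:twoway} with the two
$q$-round algorithms of~\cite{Traff26}.

\begin{table}[t]
  \caption{Loads with $q$ rounds. For the earlier algorithms, the
    numbers are the counts reported in~\cite[Table~1]{Traff26}, and the
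    last row gives the upper bounds proved there. The last column is the
    bound of Proposition~\ref{prop:twoway}.}
  \label{tab:compare}
  \begin{center}
  \begin{tabular}{rrccc}
    \toprule
    $p$ & $q$ & Best-doubling & Roughly halving & Two-way doubling\\
    \midrule
    24 & 5 & 5 & 6 & 4\\
    32 & 5 & 6 & 7 & 4\\
    33 & 6 & 5 & 5 & 5\\
    36 & 6 & 6 & 6 & 5\\
    1152 & 11 & 11 & 16 & 10\\
    \midrule
    $2^q$ & $q$ & $2q-2$ & $2q-3$ & $q-1$\\
    \bottomrule
  \end{tabular}
  \end{center}
\end{table}

\section{An Exclusive Scan Algorithm with Smaller Load}
\label{sec:relay}

A known way to save applications, used in the Han--Carlson
adder~\cite{HanCarlson87}, is to sum groups of consecutive inputs and to
run the doubling algorithm on the group sums only. This reduces the total
work, but a processor that represents a group is still busy in every
doubling round. If it hands over to another member of its group after
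every $\ell$ applications, about $q/\ell$ rounds are lost. We lose only
$O(q/\ell^2)$ rounds by making the handover gradual. Each group keeps
$\ell+2$ members active and replaces one of them in every round.

For $h\geq 4$, let
\begin{align*}
  \lambda_h &= 2\cos(\pi/h), \qquad\text{so that } \sqrt2\leq\lambda_h<2.
\end{align*}
Consider $n\geq 1$ groups with sums $U_0,\ldots,U_{n-1}$. Fix
$\ell\geq 1$, and put $\lambda=\lambda_{\ell+3}$ and
$K=\ceil{\log_\lambda(2n)}$. Each group has $K+\ell+2$ \emph{workers},
numbered $v=1-K,\ldots,\ell+2$. Before round $k$, worker $v$ has
\emph{age} $v+k$, and it is \emph{active} if its age is in
$\{1,\ldots,\ell+2\}$. Define window lengths by $w_k(0)=w_k(\ell+3)=0$
and
\begin{align*}
  w_0(a)=1, \qquad w_{k+1}(a) &= w_k(a-1)+w_k(a+1)
  \qquad (1\leq a\leq\ell+2).
\end{align*}
The invariant is that before round $k$, the active worker of age $a$ in
group $i$ holds
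\begin{align}
  \label{eq:relay}
  W &= \oplus_{j=\max(0,i-w_k(a)+1)}^{i}U_j.
\end{align}
To maintain it, a worker fetches the adjoining window from a worker that
is two rounds older. We call this the \emph{relay} algorithm, and state
it as Algorithm~\ref{alg:relay}.

\begin{algorithm}[t]
  \caption{The relay for worker $v$ of group $i$, addressed as $(i,v)$.
    Workers $1,\ldots,\ell+2$ start with $W=U_i$. Conditions are
    evaluated from left to right.}
  \label{alg:relay}
  \begin{algorithmic}
    \Procedure{Relay}{$W,\oplus$}
    \For{$k=0,\ldots,K-1$}
      \State $a\gets v+k$
      \State $\mathit{out}\gets(2\leq a\leq\ell+2)\wedge(i+w_k(a-2)<n)$
      \State $\mathit{in}\gets(0\leq a\leq\ell)\wedge(i-w_k(a)\geq 0)$
      \State $[\mathit{out}]\ \send(W,(i+w_k(a-2),v-2))\parallel
              [\mathit{in}]\ \recv(T,(i-w_k(a),v+2))$
      \If{$a=0$} $W\gets T$
      \ElsIf{$\mathit{in}$} $W\gets T\oplus W$
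      \EndIf
    \EndFor
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

\begin{lemma}
  \label{lem:relay}
  Algorithm~\ref{alg:relay} takes $K$ rounds and has load at most
  $\ell$. At its end, at least $\ell/2$ workers of each group $i$ hold
  $U_0\oplus\cdots\oplus U_i$.
\end{lemma}

\begin{proof}
  The conditions pair the receiver of age $a$ in group $i$ with the
  sender of age $a+2$ in group $i-w_k(a)$, so sends and receives match.
  Invariant~\eqref{eq:relay} holds for $k=0$. In round $k$, a worker of
  age $a$, $0\leq a\leq\ell+1$, must reach window length
  $w_{k+1}(a+1)=w_k(a)+w_k(a+2)$.
  \begin{itemize}
  \item If $a=0$, it receives this window from its own group.
  \item If $1\leq a\leq\ell$ and $i\geq w_k(a)$, it prepends the window
    of length $w_k(a+2)$, truncated at $U_0$, that ends at
    $U_{i-w_k(a)}$. If $i<w_k(a)$, its sum already begins with $U_0$.
  \item If $a=\ell+1$, the length does not change.
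  \end{itemize}
  This proves the invariant. A worker applies $\oplus$ only at the ages
  $1,\ldots,\ell$, and at most once at each.

  Let $\theta=\pi/(\ell+3)$. Since
  $\sin((a-1)\theta)+\sin((a+1)\theta)=\lambda\sin(a\theta)$, induction
  on $k$ gives $w_k(a)\geq\lambda^k\sin(a\theta)$ for
  $0\leq a\leq\ell+3$. Hence $w_K(a)\geq n$ whenever
  $(\ell+3)/6\leq a\leq 5(\ell+3)/6$. There are at least
  $\floor{2(\ell+3)/3}\geq\ell/2$ such ages, all of them active.
\end{proof}

What remains is the work inside the groups. It can be done either with
little load or in few rounds, which gives two variants.

\begin{proposition}
  \label{prop:upper}
  Let $p\geq 3$. For every associative $\oplus$, the exclusive scan can
  be computed
  \begin{enumerate}
  \item[(a)] for any integer $L\geq 3$, with load at most $L$ in
    $\log_{\lambda_{L+3}}p+O(\log q)$ rounds;
  \item[(b)] for any integer $\ell$, $1\leq\ell\leq q$, with load at most
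    $\ell+2\log_2 q+11$ in at most
    $\log_{\lambda_{\ell+3}}p+\log_2(q/\ell)+11$ rounds.
  \end{enumerate}
\end{proposition}

\begin{proof}
  In (a) we may assume $L\leq q$ by Proposition~\ref{prop:twoway}, and we
  put $\ell=L$. Let $g$ be the power of two with $15q\leq g<30q$, and let
  $n=\ceil{p/g}-1$. Divide the processors in rank order into \emph{full}
  groups $0,\ldots,n-1$ of size $g$ and a last group $n$ of size between
  $1$ and $g$. No result depends on the total of the last group, so only
  the full groups run the relay. If $n=0$, the relay is omitted.
  Otherwise $2n\leq 2p/g\leq p$ and $\sqrt2\leq\lambda<2$ give
  \begin{align}
    \label{eq:K}
    K\leq 2q \qquad\text{and}\qquad K+\log_2 g\leq\log_\lambda p+3.
  \end{align}
  A full group thus needs $K+\ell+2\leq 5q\leq g/3$ of its processors as
  workers.

  (a) Each group uses the standard two-sweep
  scan~\cite{Blelloch89,BrentKung82} on a balanced binary tree whose
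  leaves are its inputs. An inner node has two tasks, each with at most
  one application. Its \emph{up task} adds the sums of its two children.
  Its \emph{down task} obtains the sum $P$ of all inputs that precede its
  leaves, passes $P$ to the left child, and passes $P$ followed by the
  left child's sum to the right child. An empty $P$ is simply left out.
  The value that reaches a leaf is the result of the leaf's processor.

  A full group has fewer than $2g$ tasks and at least $2g/3$ processors
  that are not workers. We give at most three tasks to each of these and
  none to the workers. The last group has no workers, and two tasks per
  processor suffice. Each processor now takes part in $O(1)$ messages of
  the sweeps. The messages of a tree level can therefore be scheduled
  greedily in $O(1)$ rounds, and a sweep takes $O(\log g)$ rounds.

  The algorithm performs the up-sweeps, broadcasts each $U_i$ to the
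  initially active workers of group $i$, and runs the relay. Then one
  worker of each full group $i$ sends $U_0\oplus\cdots\oplus U_i$ to the
  root of group $i+1$ as its value $P$, and the down-sweeps follow. This
  takes $K+O(\log g)$ rounds. Workers apply $\oplus$ at most $L$ times,
  and all other processors at most three times.

  (b) If $n=0$, then $q\leq\log_2 g$ and Algorithm~\ref{alg:twoway} meets
  both bounds. Otherwise the last group runs Algorithm~\ref{alg:twoway}
  on its own inputs (if it has more than one), while the full groups run
  the hypercube scan~\cite{Grama03}. In round $k$ of the latter,
  processors whose local ranks differ in bit $k$ exchange the sums of
  their aligned blocks of $2^k$ inputs. Both form the sum of the joint
  block, and the higher ranked one also prepends the received sum to its
  local exclusive prefix. After $\log_2 g$ rounds and at most $2\log_2 g$
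  applications each, all processors have their local exclusive prefix,
  and all members of a full group $i$ have $U_i$.

  Next we run the relay. In one more round, the at least $\ell/2$
  workers of group $i$ given by Lemma~\ref{lem:relay} send their sum to
  distinct members of group $i+1$, or to all members if there are fewer.
  Doubling the number of copies informs the whole group in at most
  $\ceil{\log_2(2g/\ell)}$ further rounds. Each member then prepends this
  sum to its local prefix. The load is at most $\ell+2\log_2 g+1$, and
  the number of rounds is at most $\log_2 g+K+2+\log_2(2g/\ell)$. The
  claim follows from~\eqref{eq:K} and $g<30q$.
\end{proof}

\section{Lower Bounds and the Trade-off}
\label{sec:lower}

We bound the number of routes along which inputs can reach results.
Estimating such numbers by matrix norms is a technique from the study of
gossiping~\cite{EvenMonien89}, and discounting each step exponentially in
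its delay is the delay matrix method of Flammini and
P\'erenn\`es~\cite{FlamminiPerennes05}. Our addition is a norm bound
that follows from limited computation, with no limit on the number of
rounds in which a processor communicates.

Fix an algorithm with rounds $0,\ldots,R-1$ and load at most $L$. Its
\emph{items} are the inputs, the messages and the $p-1$ results. The
\emph{time} $\tau(e)$ of an item $e$ is $0$ for an input, $k+1$ for a
message of round $k$, and $R+1$ for a result. The \emph{sinks} of a
processor are the messages it sends and its result. A message is thus a
sink of its sender and a source of its receiver. A processor has at most
one source and at most one sink of any given time.

Each sink $e$ is copied or computed locally from a set $D(e)$ of sources.
These have smaller times than $e$ and lie in one component of the local
graph, to which we assign $e$. A \emph{chain} is a sequence of items
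$e_0,e_1,\ldots$ with $e_{i-1}\in D(e_i)$. It is \emph{complete} if it
leads from an input to a result. For every $i<r$, there must be a chain
from $V_i$ to $W_r$.

\begin{lemma}
  \label{lem:chains}
  Let $\lambda=\lambda_{L+4}$, and let $E$ and $F$ be sets of items of
  times $j$ and $k>j$, respectively. There are at most
  $\lambda^{k-j}\sqrt{|E|\,|F|}$ chains from $E$ to $F$.
\end{lemma}

\begin{proof}
  Put $x=1/\lambda$. We first show that for $n\leq L+1$, integers
  $t_1<\cdots<t_n$ and reals $u_1,\ldots,u_n\geq 0$,
  \begin{align}
    \label{eq:contract}
    \sum_{h\in\mathbb{Z}}\Bigl(\sum_{a:\,t_a<h}x^{h-t_a}u_a\Bigr)^2
    &\leq \sum_a u_a^2.
  \end{align}
  Expanding the square and summing over $h$, we find that the left side
  equals
  \begin{align*}
    \frac{1}{\lambda^2-1}\sum_{a,b}x^{|t_a-t_b|}u_au_b
    &\leq \frac{1}{\lambda^2-1}\sum_{a,b}x^{|a-b|}u_au_b.
  \end{align*}
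  The matrix $(x^{|a-b|})$ is that of Kac, Murdock and
  Szeg\H{o}~\cite{KMS53}, and we bound its norm with a positive
  eigenvector. Let $z_a=\sin\frac{(a+1)\pi}{L+4}$. Then $z_a>0$ for
  $1\leq a\leq L+1$, and we have $z_{-1}=0$, $z_a=z_{L+2-a}$ and
  $z_{a-1}+z_{a+1}=\lambda z_a$. Induction on $a$ gives
  $\sum_{b=1}^{a}x^{a-b}z_b=\lambda z_{a-1}$, and by symmetry
  $\sum_{b=a}^{L+1}x^{b-a}z_b=\lambda z_{a+1}$. Hence
  \begin{align*}
    \sum_{b=1}^{L+1}x^{|a-b|}z_b
    &= \lambda(z_{a-1}+z_{a+1})-z_a = (\lambda^2-1)z_a.
  \end{align*}
  Together with $2u_au_b\leq u_a^2z_b/z_a+u_b^2z_a/z_b$, this
  proves~\eqref{eq:contract}.

  Let $\nu(e)$ be the number of chains from $E$ to $e$, with $\nu(e)=1$
  for $e\in E$, and let $u(e)=x^{\tau(e)}\nu(e)$. Then $u$ vanishes on
  items of time less than $j$, and a sink $e$ of time greater than $j$
  satisfies
  \begin{align*}
    u(e) &= \sum_{s\in D(e)}x^{\tau(e)-\tau(s)}u(s).
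  \end{align*}
  Consider one component of a local graph. It has at most $L+1$ sources
  by~\eqref{eq:component}. Its sources have distinct times, and so do its
  sinks. By~\eqref{eq:contract}, the sum of $u^2$ over its sinks with
  times in $(j,k]$ is at most the sum of $u^2$ over its sources with
  times in $[j,k)$.

  Add these inequalities over all components of all processors. Each
  message with time strictly between $j$ and $k$ occurs once on either
  side and cancels. What remains implies
  $x^{2k}\sum_{e\in F}\nu(e)^2\leq x^{2j}|E|$, and the Cauchy--Schwarz
  inequality gives the claim.
\end{proof}

\begin{proposition}
  \label{prop:lower}
  There are constants $c,C>0$ such that for all $p\geq 3$ and $L\geq 1$,
  every exclusive scan algorithm with $R$ rounds and load at most $L$
  satisfies
  \begin{enumerate}
  \item[(a)] $R\geq\log_{\lambda_{L+4}}p-3$,
  \item[(b)] $R\geq\log_2 p+\log_2(q/L)+cq/L^2-C$.
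  \end{enumerate}
\end{proposition}

\begin{proof}
  Let $\lambda=\lambda_{L+4}$.

  (a) At least $p(p-1)/2$ chains lead from $V_0,\ldots,V_{p-2}$ to the
  $p-1$ results. Lemma~\ref{lem:chains} gives $\lambda^{R+1}\geq p/2$,
  and $\lambda^2\geq 2$.

  (b) We will have $c\leq 1/2$ and $C$ large. The claim then holds
  trivially if $q$ is bounded or $R>2q$. So let $q$ be large and
  $R\leq 2q$, and put $d=\floor{q/12}$. Call a message \emph{marked} if
  its receiver uses it as an operand. If $N_j$ is the number of marked
  messages of time $j$, then $\sum_jN_j\leq 2pL$.

  A complete chain is determined by its result and the set $M$ of times
  of its marked messages. To see this, trace the chain backwards from a
  sink $e$. If $e$ is a copy of a source, that source is the predecessor.
  Otherwise every source in $D(e)$ is an operand. The predecessor is then
  the message received at the largest time in $M$ below $\tau(e)$, or the
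  processor's input if there is no such time.

  The number of complete chains that end in a given result and have fewer
  than $2d$ marked messages is therefore at most
  \begin{align*}
    \sum_{i<2d}\binom{R}{i} &\leq 8^{2d}(1+\tfrac18)^R
    \leq 2^{0.84q}\leq p/4.
  \end{align*}
  So at least $p(p-1)/4$ complete chains have $2d$ or more marked
  messages. Each of them contains at least $d^2/2$ pairs of marked
  messages whose times differ by at least $d$.

  We now bound from above the number of complete chains with such a
  distinguished pair. A chain from an input to a given message of time
  $j$ is determined by the times of its items, so there are at most
  $2^{j-1}$ of them. Likewise, at most $2^{R-k}$ chains lead from a given
  message of time $k$ to a result. Lemma~\ref{lem:chains} bounds the
  number of parts between the two marked messages. Thus
  \begin{align*}
    \frac{p(p-1)d^2}{8}
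    &\leq \sum_{k-j\geq d}2^{j-1}\,\lambda^{k-j}\sqrt{N_jN_k}\;2^{R-k}\\
    &\leq 2^{R-1}(\lambda/2)^d\Bigl(\sum_{j=1}^{R}\sqrt{N_j}\Bigr)^2
    \leq 2^{R-1}(\lambda/2)^d\cdot R\cdot 2pL.
  \end{align*}
  Since $R\leq 2q$, we obtain
  \begin{align*}
    2^R &\geq \frac{(p-1)d^2}{16qL}\,(2/\lambda)^d.
  \end{align*}
  The claim follows by taking logarithms, because $d\geq q/24$ and
  $\ln(2/\lambda)=-\ln\cos\frac{\pi}{L+4}\geq\frac{\pi^2}{2(L+4)^2}
  \geq\frac{\pi^2}{50L^2}$.
\end{proof}

To compare the upper and lower bounds, let $\kappa=\pi^2/(2\ln 2)$. The
Taylor expansion of $\ln\cos$ gives, uniformly for $h\geq 4$,
\begin{align}
  \label{eq:taylor}
  \log_{\lambda_h}p &= \bigl(1+\kappa/h^2+O(h^{-4})\bigr)\log_2 p.
\end{align}

\begin{proposition}
  \label{prop:tradeoff}
  There are constants $c,C>0$ such that for all $p$ and $L$ with
  $3\leq L\leq q$,
  \begin{gather}
    \label{eq:sharp}
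    \log_{\lambda_{L+4}}p-3\ \leq\ R(p,L)\ \leq\
    \log_{\lambda_{L+3}}p+C\log_2 q,\\
    \label{eq:order}
    cq/L^2-C\ \leq\ R(p,L)-\log_2 p-\log_2(q/L)\ \leq\ Cq/L^2+C.
  \end{gather}
\end{proposition}

\begin{proof}
  Both lower bounds are in Proposition~\ref{prop:lower}, and the upper
  bound in~\eqref{eq:sharp} is Proposition~\ref{prop:upper}(a). Consider
  the upper bound in~\eqref{eq:order}. If $L\geq 4\log_2 q+22$, use
  Proposition~\ref{prop:upper}(b) with $\ell=\floor{L/2}$. The load is at
  most $L$, and \eqref{eq:taylor} gives the number of rounds. If
  $L<4\log_2 q+22$, then $\log_2 q=O(q/L^2)$, and the bound follows
  from~\eqref{eq:sharp} and~\eqref{eq:taylor}.
\end{proof}

\begin{corollary}
  For $p\geq 3$, let $L(p,t)$ be the least load of an exclusive scan with
  at most $q+t$ rounds.
  \begin{enumerate}
  \item[(a)] If $0\leq t\leq\frac12\log_2 q$, then $L(p,t)=\Theta(q/2^t)$.
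  \item[(b)] If $p\to\infty$ with $t/\log q\to\infty$ and $t/q\to 0$,
    then $L(p,t)=(1+o(1))\sqrt{\kappa q/t}$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  (a) Proposition~\ref{prop:lower}(b) gives $L(p,t)=\Omega(q/2^t)$. For
  the upper bound, take $L=\ceil{Bq/2^t}\geq B\sqrt q$, where
  $B=\max(3,2^{2C})$ with $C$ from~\eqref{eq:order}. If $L>q$, use
  Proposition~\ref{prop:twoway}. Otherwise \eqref{eq:order} gives
  $R(p,L)\leq q+t-\log_2 B+2C\leq q+t$.

  (b) Fix $\gamma>0$ and let $L=\ceil{\gamma\sqrt{\kappa q/t}}$. Then
  $L\to\infty$, and $L\leq q$ eventually. By~\eqref{eq:taylor}
  and~\eqref{eq:sharp}, $R(p,L)=q+(\gamma^{-2}+o(1))t$. For large $p$,
  load $L$ therefore suffices if $\gamma>1$ and does not if $\gamma<1$.
\end{proof}

\section{Summary}

The shift by one rank that separates the exclusive from the inclusive
scan can be absorbed into the directions of the doubling rounds. On a
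fully connected, one-ported system, this gives an exclusive scan in the
optimal $q=\ceil{\log_2 p}$ rounds with at most $q-1$ applications of
$\oplus$ per processor. The algorithm communicates on a circulant graph
and needs one auxiliary buffer, so it is a candidate for implementing
\textsf{MPI\_Exscan} on short vectors. We have not measured its running
time.

For loads $3\leq L\leq q$, the relay algorithm and the chain counting
bounds determine the optimal number of rounds as
$\log_2 p+\log_2(q/L)+\Theta(q/L^2)\pm O(1)$. The lower bounds assume
data-independent schedules and one indivisible vector per message, and do
not cover pipelined algorithms that split long vectors.

Two gaps remain. When $p$ is not a power of two, we have determined the
least load for $q$ rounds only up to a constant factor. For fixed
$L\geq 3$, we do not know where between $2\cos\frac{\pi}{L+3}$ and
$2\cos\frac{\pi}{L+4}$ the best possible base of the logarithm lies.

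\end{document}
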